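# Rigidity Results on Quadratic Programs with Non-Quadratic Hollows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\overline{\mathcal C}(\mathcal F):=\overline{\operatorname{conv}}\{(x,xx^T)\mid x\in\mathcal F\}$ be the lifted hull of a closed set $\mathcal F\subseteq\mathbb R^n$. Joyce and Yang showed that adding a non-intersecting quadratic constraint with nonzero Hessian to $\mathcal F$ adds a single linear inequality to $\overline{\mathcal C}(\mathcal F)$. We ask which other constraints can be added if the hull is to be semidefinite representable. Let $\mathcal H$ be a closed semialgebraic set whose boundary lies in $\mathcal F$, and suppose that $\overline{\mathcal C}(\mathcal F\cap\mathcal H)$ is semidefinite representable. For $n\ge4$, we prove that every analytic piece of the boundary with nondegenerate indefinite curvature lies on a quadric. For $n\ge20$, we prove that wherever the hollow $\mathbb R^n\setminus\mathcal H$ is analytic and positively curved, a dense open part of its boundary is foliated by quadrics of dimension at least $n-4$. Such a hollow is therefore quadratic in all but three directions. No genericity is assumed, and the algebraic hypersurface containing the boundary may be singular. These conditions are necessary; we do not prove that they are sufficient.

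**Keywords:** Convex hull, Non-intersecting, Semidefinite representation, Sum of squares, Cubic form

## 1 Introduction

For a nonempty closed set $\mathcal F\subseteq\mathbb R^n$, minimizing a quadratic function over $\mathcal F$ amounts to minimizing a linear function over
$$\overline{\mathcal C}(\mathcal F):=\overline{\operatorname{conv}}\{(x,xx^T)\mid x\in\mathcal F\}.$$
A convex set is *semidefinite representable* (SDR) if it is a linear image of the solution set of a linear matrix inequality. When $\overline{\mathcal C}(\mathcal F)$ is SDR, one semidefinite formulation solves all quadratic programs over $\mathcal F$.

Joyce and Yang [11], extending the work on hollows in [23], gave a way to produce such sets. If $h$ is quadratic with nonzero Hessian and its nonempty zero set lies in $\mathcal F$, then $\overline{\mathcal C}(\mathcal F\cap\{h\le0\})$ is cut out of $\overline{\mathcal C}(\mathcal F)$ by the linearization of $h\le0$. Related exactness results appear in [1, 12], and the planar example left open in [11] is solved in [24]. In all of this work the added constraint is quadratic.

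We ask how far from quadratic it can be. Throughout the paper,

- $\mathcal F\subseteq\mathbb R^n$ is a nonempty closed set;
- $\mathcal H\subseteq\mathbb R^n$ is a closed set with nonempty boundary $\Sigma$, and its complement is called the *hollow*;
- $\mathcal G:=\mathcal F\cap\mathcal H$ and $m:=n-1$.

**Assumption 1** (semialgebraic). $\mathcal H$ is semialgebraic.

**Assumption 2** (non-intersecting). $\Sigma\subseteq\mathcal F$.

Our results are local. A *patch* is a connected, relatively open subset of $\Sigma$ which, in some affine coordinates $(x,z)\in\mathbb R^m\times\mathbb R$, is the graph of an analytic semialgebraic function $\varphi$ with nonsingular Hessian. We distinguish three kinds:

- a *saddle patch* has $\nabla^2\varphi$ indefinite;
- a *hollow patch* has $\nabla^2\varphi\succ0$, and the points just above it lie outside $\mathcal H$;
- an *exposed patch* has $\nabla^2\varphi\succ0$, the set $\mathcal H$ is compact, and each tangent hyperplane of the patch meets $\mathcal H$ only at the point of tangency.

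Hollow patches arise from convex hollows, and exposed patches from convex bodies $\mathcal H$.

Suppose that Assumptions 1 and 2 hold and that $\overline{\mathcal C}(\mathcal G)$ is SDR. We show in Theorem 1 that saddle patches lie on quadrics when $n\ge4$. When $n\ge20$, we show that on hollow and exposed patches the cubic Taylor term of $\varphi$ is a product of three real linear forms, modulo the quadratic term. A dense open part of such a patch is then foliated by quadrics of codimension at most three in $\Sigma$. The bound three does not grow with $n$ or with the degree of the constraint, and no choice of $\mathcal F$ avoids it.

The first convex semialgebraic sets that are not SDR were found by Scheiderer [21]. Later examples include the separable states [7], the copositive cones of order at least five [3], their analogues over symmetric cones [15], and the unit ball of cubic forms in at least five variables [13]. The obstruction studied here is caused by the lifting, since convex bodies with nonsingular positively curved boundary are themselves SDR [10]. We are not aware of an earlier theorem describing the boundaries of all sets with an SDR lifted hull, even locally.

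Several of our tools are borrowed. Passing from a representation to sums of squares of initial forms at a smooth point is Scheiderer's method [21]; see also [7]. The resulting quartics are those studied by Zhu and Cartis [25], and Saunderson [19] showed that they can be nonnegative without being sums of squares. Using a singular or cubic curve to rule out a sum of squares goes back to [22, 20, 9]. Proposition 5(a) is the classical theorem of Maschke, Pick and Berwald [16], which our proof of part (b) recovers.

Section 2 determines the possible cubic terms. Section 3 connects them with $\overline{\mathcal C}(\mathcal G)$ and proves the main theorem and two corollaries. Section 4 gives three examples in lower dimensions, and Section 5 states what remains open.

**Notation:** We write $\partial_e$ for the derivative in direction $e$. A cubic form $c$ is written $c(x)=C(x,x,x)$ with $C$ symmetric and trilinear. "Sum of squares" is abbreviated SOS. For semialgebraic sections and generic analyticity of semialgebraic maps we refer to [2].

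## 2 Admissible cubics

Let $c$ be a cubic form on a Euclidean space $E$. Let $\mathcal V(c)$ be the set of polynomials
$$\|x\|^4+\|x\|^2\ell(x)+\beta c(x)+p(x),\tag{1}$$
where $\ell$ is a linear form, $\beta\in\mathbb R$ and $\deg p\le2$. We call $c$ *admissible* if every nonnegative member of $\mathcal V(c)$ is SOS.

We first record a standard compactness argument. It shows in particular that the sums of squares from a finite-dimensional space of functions form a closed cone.

**Lemma 1.** *Let $v^k\to v$ and $f_k\to f$ pointwise on a set $S$, where $v:S\to\mathbb R^N$ has linearly independent components. Suppose that $B_k\succeq0$ and that, at each point of $S$, $f_k=(v^k)^TB_kv^k$ for all large $k$. Then $f=v^TBv$ for some $B\succeq0$.*

*Proof.* Choose $N$ points at which the values of $v$ form a basis of $\mathbb R^N$. The values of $f_k$ at these points are bounded, so $(B_k)$ is bounded. Take a convergent subsequence. □

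**Lemma 2.**

1. *If every strictly positive member of $\mathcal V(c)$ with $\beta<0$ is SOS, then $c$ is admissible. The same holds with $\beta>0$.*
2. *Admissibility is unchanged when $c$ is replaced by $\lambda c+\|x\|^2\ell$, where $\lambda\ne0$ and $\ell$ is a linear form.*
3. *Let $c_k$ be admissible on $E_k$, and let $L_k:E\to E_k$ be linear. If $\|L_kx\|^2\to\|x\|^2$ and $c_k\circ L_k\to c$, then $c$ is admissible.*

*Proof.* A strictly positive polynomial (1) is at least $\delta(1+\|x\|^4)$ for some $\delta>0$. It therefore stays positive under small changes of its coefficients. For part 1, add a small constant, perturb $\beta$ away from zero, replace $x$ by $-x$ if necessary, and use Lemma 1. Part 2 is clear.

For part 3, let $f\in\mathcal V(c)$ be strictly positive and set
$$f_k:=\|L_kx\|^4+\|L_kx\|^2\ell(x)+\beta c_k(L_kx)+p(x).$$
For large $k$, $L_k$ is injective and $f_k>0$. Write $f_k=\tilde f\circ L_k$ with $\tilde f\in\mathcal V(c_k)$. The set $\{\tilde f\le0\}$ is compact and misses $L_kE$. Hence $\tilde f+M\operatorname{dist}(\cdot,L_kE)^2$ is a positive member of $\mathcal V(c_k)$ for large $M$, and it is SOS. Thus $f_k$ is SOS, and so is its limit $f$. □

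All our obstructions for convex patches come from the following cubic.

**Proposition 1.** *The cubic $c_0:=x_1(x_1^2+x_2^2)$ is not admissible on $\mathbb R^4$.*

*Proof.* Put $\xi=x_1+ix_2$ and $\eta=x_3+ix_4$, and define
$$f_0:=\Big(|\xi|^2-|\eta|^2-\tfrac83x_1+2\Big)^2+4\,\Big|\bar\xi\eta-\tfrac1{\sqrt3}\Big|^2.$$
The quartic part of $f_0$ is $\|x\|^4$, and its cubic part is $\frac{16}3x_1\|x\|^2-\frac{32}3c_0$. So $f_0\in\mathcal V(c_0)$. Writing $\xi=\rho e^{i\theta}$, the zero set $\Gamma$ of $f_0$ is given by $\rho>0$ and
$$\eta=\frac1{\sqrt3\,\bar\xi},\qquad 1-\cos\theta=\frac{(1-\rho)^3(1+3\rho)}{8\rho^3}.\tag{2}$$
In particular, $w:=1-|\xi|^2$ is nonnegative on $\Gamma$.

Suppose that $c_0$ is admissible, and let $\delta>0$. For small $\varepsilon>0$, the polynomial $f_0+\varepsilon(w+\delta)\in\mathcal V(c_0)$ is positive, so it is a sum of squares of quadratics. Restrict to $\Gamma$, divide by $\varepsilon$, and let $\delta\to0$. By Lemma 1, $w=\sum_jh_j^2$ on $\Gamma$ for some quadratics $h_j$.

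By (2), $\Gamma$ contains a path $x(\tau)$, $\tau\ge0$, with $\rho=1-\tau$ and $\theta=O(\tau^{3/2})$. Thus $x(\tau)=x(0)+O(\tau)$. Since $w(x(0))=0$, every $h_j$ vanishes at $x(0)$, and so $w(x(\tau))=O(\tau^2)$. But $w(x(\tau))=2\tau-\tau^2$. □

### 2.1 Cubics in many variables

The next two lemmas locate $c_0$ inside other cubics.

**Lemma 3.** *Suppose that the restriction of $c$ to a plane $P$ is nonzero and has a nonreal root. Suppose also that $c(w+y)=c(y)$ for all $y\in P$ and all $w$ in a four-dimensional subspace $W$. Then $c$ is not admissible.*

*Proof.* On $P$, the cubic is a linear form times a definite quadratic form. So $c\circ L=c_0$ for some linear map $L:\mathbb R^4\to P$. Let $J:\mathbb R^4\to W$ be an isometry. Then $c\circ(J+\varepsilon L)=\varepsilon^3c_0$. If $c$ were admissible, letting $\varepsilon\to0$ in Lemma 2 would contradict Proposition 1. □

**Lemma 4.** *Let $c$ be admissible. Let $T$ be a five-dimensional subspace on which $c=\|x\|^2\ell(x)$, and let $e\perp T$. Then the eigenvalues $\lambda_1\ge\dots\ge\lambda_5$ of the quadratic form $\partial_ec|_T$ satisfy $\lambda_2=\lambda_4$.*

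*Proof.* Extend $\ell$ by zero on $T^\perp$. Subtracting $\|x\|^2\ell$ from $c$ does not change $\partial_ec|_T$, so we may assume that $c|_T=0$.

The sequence $\lambda_2,\lambda_2,\lambda_4,\lambda_4$ interlaces $\lambda_1,\dots,\lambda_5$. By the converse of the interlacing theorem [6], some hyperplane $T'\subset T$ has orthonormal coordinates in which
$$\partial_ec=\lambda_2(x_1^2+x_2^2)+\lambda_4(x_3^2+x_4^2).$$
For $x\in T'$,
$$\varepsilon^{-1}c(x+\varepsilon x_1e)\ \longrightarrow\ (\lambda_2-\lambda_4)c_0+\lambda_4x_1\|x\|^2\qquad(\varepsilon\to0).$$
The limit is admissible by Lemma 2. Proposition 1 now forces $\lambda_2=\lambda_4$. □

**Proposition 2.** *Let $\dim E\ge19$, and let $c$ be admissible on $E$. Then*
$$c=\|x\|^2\kappa+\ell_1\ell_2\ell_3$$
*for real linear forms $\kappa,\ell_1,\ell_2,\ell_3$, possibly zero. The form $\kappa$ is unique.*

*Proof.* *Step 1: most eigenvalues of $\partial_ec$ coincide.* Fix $e\ne0$. Let $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of $\partial_ec$ on $e^\perp$, where $k\ge18$. Suppose that $\mu_9>\mu_{k-5}$. Let $E_+$ be spanned by the first nine eigenvectors, and $E_-$ by the last six. We seek unit vectors $v_1\in e^\perp$, $v_2,v_3\in E_+$ and $v_4,v_5\in E_-$ such that
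$$\begin{aligned}
C(v_i,v_j,v_l)&=0&&(i<j<l),\\
3C(v_i,v_j,v_j)-C(v_i,v_i,v_i)&=0&&(i\ne j),\\
\langle v_i,v_j\rangle&=0&&(ij=12,13,14,15,23,45).
\end{aligned}\tag{3}$$

Each left side is odd or even in each vector. It therefore defines a section of a real line bundle over $\mathbb{RP}^{k-1}\times(\mathbb{RP}^8)^2\times(\mathbb{RP}^5)^2$. The cohomology ring of this space modulo two is
$$\mathbb F_2[t_1,\dots,t_5]/(t_1^k,t_2^9,t_3^9,t_4^6,t_5^6).$$
The first Stiefel–Whitney classes in the three rows of (3) are $t_i+t_j+t_l$, $t_i$ and $t_i+t_j$. If (3) had no solution, the product of these 36 classes would vanish. However, its lexicographically leading monomial is $t_1^{14}t_2^8t_3^5t_4^5t_5^4$, which is nonzero in the ring. So (3) has a solution.

The vectors $v_i$ are orthonormal. On their span $T$ we have
$$c\Big(\sum_i x_iv_i\Big)=\|x\|^2\sum_i c(v_i)x_i.$$
The min-max principle gives $\lambda_2\ge\mu_9>\mu_{k-5}\ge\lambda_4$ on $T$, contradicting Lemma 4. Hence $\mu_9=\mu_{k-5}$. Applying this to $-e$ gives $\mu_6=\mu_{k-8}$. Since $9\le k-8$, it follows that $\mu_6=\dots=\mu_{k-5}$. Call this value $\kappa(e)$, and put $\kappa(0)=0$.

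*Step 2: the form $\kappa$ is linear.* The form $R_e:=\partial_ec-\kappa(e)\|x\|^2$ has at most five positive and five negative eigenvalues on $e^\perp$. It thus has at most six of each sign on $E$. Consequently,
$$\big(\kappa(e)+\kappa(e')-\kappa(e+e')\big)\|x\|^2=R_{e+e'}-R_e-R_{e'}$$
has at most 18 eigenvalues of each sign, and must be zero. As $\kappa$ is also homogeneous, it is linear.

Put $\hat c:=c-\|x\|^2\kappa$, which is admissible, and let $\hat C$ be its trilinear form. On $e^\perp$ we have $\partial_e\hat c=R_e$. Hence $\operatorname{rank}\partial_e\hat c\le12$ for every $e$.

*Step 3: $\hat c$ has only real roots on every plane.* Choose $e$ for which $\partial_e\hat c$ has maximal rank, and let $K$ be its kernel. Then $\dim K\ge7$. For any $e'$, the Schur complement of $\partial_{e+\varepsilon e'}\hat c$ on $K$ is $\varepsilon\,\partial_{e'}\hat c|_K+O(\varepsilon^2)$. It vanishes by maximality of the rank, so $\hat C(K,K,E)=0$.

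Given a plane $P$, the space $\{w\in K\mid\hat C(w,P,P)=0\}$ has dimension at least four. For $w$ in this space and $y\in P$, we have $\hat c(w+y)=\hat c(y)$. By Lemma 3, $\hat c|_P$ is zero or has only real roots.

*Step 4: $\hat c$ splits.* Assume that $\hat c\ne0$ and that some irreducible component $Y$ of its complex zero set is not a real hyperplane. A holomorphic map with values in a real projective space is locally constant. So the tangent hyperplane of $Y$ at some smooth point is not defined over $\mathbb R$. At this point $\operatorname{Im}:Y\to E$ is a submersion. Hence $Y$ contains a point $a+ib$ with $\hat c(b)\ne0$. The cubic $\tau\mapsto\hat c(a+\tau b)$ has the root $i$, contradicting Step 3. Thus $\hat c=\ell_1\ell_2\ell_3$.

Finally, if $\kappa'$ is another choice, then $\|x\|^2(\kappa-\kappa')$ depends on at most six linear forms. This forces $\kappa=\kappa'$. □

## 3 The rigidity result

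In this section up to Theorem 1, Assumptions 1 and 2 hold and $\overline{\mathcal C}(\mathcal G)$ is SDR. Then $\mathcal G=\{x\mid(x,xx^T)\in\overline{\mathcal C}(\mathcal G)\}$ is semialgebraic. We use the following form of Scheiderer's criterion.

**Lemma 5** ([21, Theorem 3.4]). *There is a semialgebraic map $u:\mathcal G\to\mathbb R^N$ such that every polynomial of degree at most two that is nonnegative on $\mathcal G$ agrees on $\mathcal G$ with $u^TBu$ for some $B\succeq0$.*

The cited theorem gives such functions on a variety whose real points map onto a set containing $\{(x,xx^T)\mid x\in\mathcal G\}$. Composing with a semialgebraic section gives $u$.

By Assumption 2, every patch lies in $\mathcal G$. The restriction of $u$ to a patch is analytic on a dense open subset, whose points we call *general*. At a point $(a,\varphi(a))$ of a patch we use the affine coordinates
$$y:=x-a,\qquad\zeta:=z-\varphi(a)-\nabla\varphi(a)^Ty.$$
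The patch is then
$$\zeta=g_a(y)+c_a(y)+O(\|y\|^4),\tag{4}$$
where $g_a$ is a quadratic form and $c_a$ is a cubic form. We drop the index $a$ when the point is fixed.

**Lemma 6.** *Fix a general point, linearly independent vectors $e_1,\dots,e_k\in\mathbb R^m$, and positive integers $w_1,\dots,w_k$. For $\xi\in\mathbb R^k$, let $\pi_\varepsilon(\xi)$ be the point of the patch with $y=\sum_i\varepsilon^{w_i}\xi_ie_i$. Let $q_\varepsilon$ be quadratic polynomials that are nonnegative on $\mathcal H$. If $q_\varepsilon\circ\pi_\varepsilon\to f$ pointwise as $\varepsilon\downarrow0$, then $f$ is a sum of squares of polynomials.*

*Proof.* Restrict the components of $u$ to the part of the patch over $\operatorname{span}(e_1,\dots,e_k)$. Their germs span a finite-dimensional space of analytic germs. Choose a basis $u_j$ adapted to the filtration by weighted order of vanishing. The initial forms $v_j$, of weighted degrees $d_j$, are then linearly independent polynomials, and $\varepsilon^{-d_j}u_j\circ\pi_\varepsilon\to v_j$. Apply Lemmas 5 and 1. □

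We treat convex patches first and saddle patches second.

**Proposition 3.** *At every point of a hollow or exposed patch, $c$ is admissible for the Euclidean norm $\|y\|^2:=g(y)$.*

*Proof.* By Lemma 2(3), it suffices to consider a general point. Let $f$ be a strictly positive polynomial of the form (1). Take $\beta<0$ for a hollow patch and $\beta>0$ for an exposed patch. Set $\xi=y/\varepsilon$ and $Z=\zeta/\varepsilon^2$, and define the quadratic
$$q_\varepsilon:=Z^2+Z\ell(\xi)+p(\xi)+\frac\beta\varepsilon\big(Z-\|\xi\|^2\big).$$
On the patch, $Z=\|\xi\|^2+\varepsilon c(\xi)+O(\varepsilon^2\|\xi\|^4)$. So on the part of the patch with $\|y\|\le r$,
$$q_\varepsilon=f(\xi)+O(r+\varepsilon)\big(1+\|\xi\|^4\big).$$
Hence $q_\varepsilon\to f$ pointwise in $\xi$. Moreover, for a small fixed $r$ and all small $\varepsilon$, $q_\varepsilon$ is positive on this part of the patch. By Lemmas 6 and 2(1), it remains to show that $q_\varepsilon\ge0$ on $\mathcal H$.

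Consider a hollow patch. For small $\varepsilon$, $q_\varepsilon$ is strictly convex and
$$q_\varepsilon\ge\tfrac12Z^2-\frac{|\beta|}\varepsilon Z+\frac{|\beta|}{2\varepsilon}\|\xi\|^2-O(1).$$
Thus $\{q_\varepsilon\le0\}$ is an ellipsoid on which $\zeta=O(\varepsilon)$ and $\|y\|=O(\sqrt\varepsilon)$. It does not meet the patch. It contains the point $(\xi,Z)=(0,|\beta|/2\varepsilon)$, which is above the patch. Being connected, it lies entirely just above the patch, and hence outside $\mathcal H$.

Now consider an exposed patch. Near the chosen point, the lower side of the patch contains points of the tangent hyperplane, so that side lies outside $\mathcal H$. On and above the patch, $Z\ge\|\xi\|^2/2$, and therefore
$$\partial q_\varepsilon/\partial Z=2Z+\ell(\xi)+\beta/\varepsilon>0$$
for small $\varepsilon$. So $q_\varepsilon>0$ on $\mathcal H$ in a fixed neighborhood of the point. On the rest of the compact set $\mathcal H$, $|\zeta|$ is bounded away from zero and $\varepsilon^4q_\varepsilon\to\zeta^2$ uniformly. □

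**Proposition 4.** *Let $n\ge4$. At a general point of a saddle patch, $g$ divides $c$.*

*Proof.* After changing the sign of $z$ if necessary, the points just above the patch near the chosen point lie outside $\mathcal H$. Since $g$ is nondegenerate and indefinite and $m\ge3$, it suffices to show that $c$ vanishes on the real null cone of $g$.

Suppose that $g(e_1)=0$ and $c(e_1)\ne0$. Choose $e_2$ orthogonal to $e_1$ with respect to $g$ and such that $\sigma:=g(e_2)=\pm1$. Scale $e_1$ so that $c(e_1)=-\sigma$. Consider the three-dimensional subspace $\Lambda$ given by
$$y=\varepsilon^2te_1+\varepsilon^3se_2,\qquad\zeta=\varepsilon^6Z.$$
By (4), the patch meets $\Lambda$ in $Z=\psi(t,s)+O(\varepsilon)$, locally uniformly, where $\psi:=\sigma(s^2-t^3)$.

Let $q_0:=(t-t_0)^2+(s-s_0)^2-\rho^2$, with $\rho>0$, define a closed disc on which $\psi<0$. For large $M$, the ellipsoid $\{MZ^2+q_0\le0\}$ lies in $\{Z>\psi\}$. For small $\varepsilon$ it is therefore disjoint from $\mathcal H$. Compose $MZ^2+q_0$ with the orthogonal projection onto $\Lambda$, and add a large multiple of $\operatorname{dist}(\cdot,\Lambda)^2$. This extends it to a quadratic that is positive on $\mathcal H$. By Lemma 6, $M\psi^2+q_0=\sum_jh_j^2$ for some polynomials $h_j$.

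Substitute $(t,s)=(\tau^2,\tau^3)$. Each $h_j(\tau^2,\tau^3)$ has degree at most three and no linear term. It therefore equals $b_j(\tau^2,\tau^3)$ for an affine function $b_j$. The quadratic $q_0-\sum_jb_j^2$ vanishes on the cubic curve $s^2=t^3$, so it is zero. This contradicts $q_0(t_0,s_0)<0$. □

The next proposition turns these pointwise conditions into geometry. It does not involve $\mathcal G$.

**Proposition 5.** *Let $\varphi$ be analytic on a connected open subset of $\mathbb R^m$. Let $\kappa_a$ be linear forms depending smoothly on $a$, and suppose that the spaces*
$$D_a:=\{e\mid\partial_e(c_a-g_a\kappa_a)=0\}$$
*have constant codimension $r$.*

(a) *If $r=0$, $m\ge3$ and $g_a$ is nondegenerate, then the graph of $\varphi$ lies on a quadric.*

(b) *If $r\le3$, $m\ge19$ and $g_a\succ0$, then the graph is foliated by open pieces of quadrics of dimension $m-r$. Each is locally the intersection of the graph with a transversal affine subspace of codimension $r$.*

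*Proof.* In both cases $g|_D$ is nondegenerate and $\dim D\ge3$, so $g|_D$ is irreducible. We use the following fact about homogeneous polynomials $R$ on $D$, for $j\ge1$:
$$g^j\mid\partial_eR\ \text{ for all }e\in D\quad\Longrightarrow\quad g^{j+1}\mid R.\tag{5}$$
Indeed, Euler's identity gives $R=g^jR'$. Differentiating gives $g\mid R'\partial_eg$ for all $e$, so $g\mid R'$.

*Step 1: a family of osculating quadrics.* Define
$$Q_a:=\zeta-g_a(y)-\zeta\kappa_a(y)-\rho_a\zeta^2.$$
On the graph, $Q_a=P_3+P_4+P_5+\cdots$, where $P_k$ is a form of degree $k$ in $y$ and $P_3=c-g\kappa$. Changing $\rho_a$ changes $P_4$ by a multiple of $g^2$. Let $\Delta$ be the Laplacian of $g|_D$. Since $\Delta^2(g|_D^2)\ne0$, a unique $\rho_a$ satisfies $\Delta^2(P_4|_D)=0$, and it is smooth in $a$. We make this choice.

Let a dot denote differentiation with respect to $a$ in a direction $e$, where $Q_a$ is regarded as a polynomial in $(x,z)$ and $P_k$ as a form in $y$. On the graph,
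$$\dot Q=-\partial_eP_3+(\dot P_3-\partial_eP_4)+(\dot P_4-\partial_eP_5)+\cdots.$$
Every quadratic polynomial is uniquely of the form $p(y)+\alpha Q+\zeta\lambda(y)+\gamma\zeta^2$ with $\deg p\le2$ and $\lambda$ linear. On the graph it equals $p(y)+O(\|y\|^3)$. Hence
$$\dot Q=-\partial_eP_3(y)+\alpha Q+\zeta\lambda(y)+\gamma\zeta^2,\tag{6}$$
where $\alpha,\lambda,\gamma$ depend on $e$.

*Step 2: $\dot Q$ is a multiple of $Q$ if and only if $e\in D$.* Necessity follows from (6). For $e\in D$, the terms of degrees three and four give
$$\dot P_3-\partial_eP_4=\alpha P_3+g\lambda,\qquad\dot P_4-\partial_eP_5=\alpha P_4+c\lambda+\gamma g^2.\tag{7}$$

Let $I$ be the ideal of polynomials vanishing on $D$. Since $P_3\in I^3$ for every $a$, the product rule gives $\dot P_3\in I^2$. Thus $\partial_eP_4\equiv-g\lambda$ modulo $I^2$. Write $y=d+w$, where $d\in D$ and $w$ is $g$-orthogonal to $D$. Modulo $I^2$ we have $g(y)\equiv g(d)$ and $P_4\equiv A(d)+B(d,w)$, with $B$ linear in $w$.

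All derivatives of $A$ and of $B(\cdot,w)$ along $D$ are divisible by $g$. By (5), the cubic $B(\cdot,w)$ is zero and the quartic $A$ is a multiple of $g^2$. Our choice of $\rho_a$ gives $A=0$. Hence $P_4\in I^2$ and $\lambda=0$.

This holds for every $a$, so $\dot P_4\in I$. Restricting the second equation in (7) to $D$ gives $\partial_eP_5=-\gamma g^2$ for all $e\in D$. By (5), $P_5|_D=0$, and hence $\gamma=0$. This completes Step 2.

It follows that the map sending $a$ to the projective class of $Q_a$ has constant rank $r$, and its fibers are tangent to $D$. When $r=0$ the class is constant, which proves (a).

*Step 3: the fibers are linear sections.* Assume the hypotheses of (b). By the rank theorem, locally $Q_a=\nu(a)\tilde Q_{t(a)}$, where $\nu\ne0$ and $t$ is a submersion to $\mathbb R^r$. Fix a connected local fiber, and let $L$ be the part of the graph over it. The quadratics $\tilde Q$ and $R_i:=\partial\tilde Q/\partial t_i$ are constant along this fiber, and $\tilde Q$ vanishes on $L$.

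At a point $a$ of the fiber, choose $w_1,\dots,w_r$ dual to $dt_1,\dots,dt_r$. By (6), there are numbers $\theta_i(a)$ such that
$$S_i:=R_i-\theta_i(a)\tilde Q=\nu(a)^{-1}\big(-\partial_{w_i}P_3(y)+\zeta\lambda_i(y)+\gamma_i\zeta^2\big).\tag{8}$$
The Hessian of $S_i$ has rank at most $r+2\le5$, while that of $\tilde Q$ has rank at least $m>10$. So $\theta_i(a)$ is the same at all points of the fiber. By (8), $L$ lies in the affine subspace
$$\Lambda:=\{\nabla S_1=\dots=\nabla S_r=0\}.$$

Suppose that a direction $(y,0)$ tangent to the graph is parallel to $\Lambda$. Then (8) gives $\partial_y\partial_{w_i}P_3=0$ for all $i$. The $w_i$ span a complement of $D$, so $y\in D$. Hence $\dim\Lambda\le\dim L+1$.

The graph contains no segment, so $\dim\Lambda=\dim L+1$ and $\Lambda$ is transversal to the graph. Near any point of $L$, the intersections of $\Lambda$ with the graph and with $\{\tilde Q=0\}$ are manifolds of dimension $\dim L$ that contain $L$. Both therefore coincide with $L$ there. □

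We can now state the main theorem.

**Theorem 1.** *Under Assumptions 1 and 2, suppose that $\overline{\mathcal C}(\mathcal F\cap\mathcal H)$ is semidefinite representable.*

1. *If $n\ge4$, every saddle patch lies on a quadric.*
2. *If $n\ge20$, then at every point of a hollow or exposed patch,*
$$c=g\kappa+\ell_1\ell_2\ell_3$$
*for real linear forms $\kappa,\ell_1,\ell_2,\ell_3$. Moreover, a dense open subset of the patch is locally foliated by open pieces of quadrics of dimension at least $n-4$. Each is locally the intersection of $\Sigma$ with an affine subspace of codimension at most three.*

*Proof.* For part 1, apply Propositions 4 and 5(a) near a general point. The conclusion extends to the connected patch by analyticity.

For part 2, Propositions 3 and 2 give the factorization. The form $\kappa_a$ is unique, so it is a semialgebraic function of $a$. On a dense open set it is analytic and the codimension of $D_a$ is locally constant. This codimension is at most three, so Proposition 5(b) applies. □

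The following example shows that part 1 needs both $n\ge4$ and the nonsingularity of the Hessian.

**Example 1.** Let $n\ge3$, $h:=x_3-x_1x_2-x_1^3$, $\mathcal H:=\{h\le0\}$ and $\mathcal F:=\{h\ge0\}$. Then $\mathcal G=\Sigma$ is the union of the affine subspaces
$$\{x_1=t,\ x_3=tx_2+t^3\},\qquad t\in\mathbb R.$$
A quadratic is nonnegative on $\mathcal G$ exactly when a symmetric matrix polynomial in $t$, depending linearly on the quadratic, is positive semidefinite for all $t$. Such a matrix polynomial has the form $R(t)^TR(t)$ with $R$ of bounded degree [4]. So the cone of these quadratics is SDR, and by duality so is $\overline{\mathcal C}(\mathcal G)$. Yet $\Sigma$ lies on no quadric. For $n=3$ it is a saddle patch, and for $n>3$ its Hessian is indefinite of rank two.

We close the section with two global consequences. The first concerns a bounded hollow or a bounded constraint set.

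**Corollary 1.** *Under Assumptions 1 and 2, let $\Sigma$ be a compact connected analytic hypersurface, and let $\mathcal H$ be the closure of its inside or of its outside. Suppose that $\overline{\mathcal C}(\mathcal G)$ is SDR. If $n\ge4$, then $\Sigma$ bounds a convex body. If $n\ge20$, then the $(n-4)$-dimensional ellipsoids contained in $\Sigma$ cover a dense subset of $\Sigma$.*

*Proof.* The curvature is definite at a point of $\Sigma$ farthest from the origin. By analyticity it is nondegenerate on a dense set. If there were a saddle patch, Theorem 1 and analyticity would place all of $\Sigma$ on a quadric. This is impossible, since a quadric with a saddle point has no point of definite curvature. So the curvature is semidefinite everywhere, and $\Sigma$ bounds a convex body by [18].

Each nondegenerate point now lies on a hollow or exposed patch. For $n\ge20$, Theorem 1 gives pieces of quadrics with definite curvature in $\Sigma$. By analytic continuation, the connected component of the quadric containing such a piece lies in $\Sigma$. It is therefore compact, and so it is an ellipsoid. □

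The second gives an algebraic normal form for a single polynomial constraint.

**Corollary 2.** *Let $n\ge20$ and $\mathcal H=\{h\le0\}$, where $h$ is irreducible of degree at least three. Suppose that Assumption 2 holds, that $\Sigma$ has a saddle, hollow or exposed patch, and that $\overline{\mathcal C}(\mathcal G)$ is SDR. Then the homogenization of $h$ has the form*
$$Qb+\ell_1a_1+\ell_2a_2+\ell_3a_3,$$
*where $Q$ is a quadratic form and the $\ell_i$ are linear forms. In particular, its singular locus in $\mathbb{CP}^n$ has dimension at least $n-8$.*

*Proof.* A saddle patch would give $h$ a quadratic factor, so the patch is hollow or exposed. By Theorem 1, $h$ vanishes on an open piece of an irreducible quadric inside an affine subspace of codimension at most three. This gives the stated form. All partial derivatives vanish at the common zeros of the eight forms $Q,b,\ell_i,a_i$, none of which is a nonzero constant. □

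## 4 Examples

Proposition 3 holds in every dimension, so explicit hollows can be treated well below $n=20$. In each example, $\mathcal F$ is an arbitrary closed set containing $\Sigma$. The first shows that the result of [11] does not survive small cubic perturbations.

**Example 2.** Let $n\ge5$ and $0<|\varepsilon|<1/8$. Consider the hollow
$$\{x\mid\|x\|<2,\ \ \|x\|^2+\varepsilon x_1(x_1^2+x_2^2)<1\}.$$
Near $(0,\dots,0,-1)$, with $y=(x_1,\dots,x_{n-1})$, its boundary is
$$x_n=-1+\tfrac12\big(\|y\|^2+\varepsilon c_0(y)\big)+O(\|y\|^4).$$
This is a hollow patch. Its cubic is not admissible, by Proposition 1 and Lemma 2(3). Hence $\overline{\mathcal C}(\mathcal G)$ is not SDR. For $\varepsilon=0$ the hollow is a ball, and $\overline{\mathcal C}(\mathcal G)$ is SDR whenever $\overline{\mathcal C}(\mathcal F)$ is.

The next example is suggested by the Weber problem with restricted regions, treated for circular regions in [11].

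**Example 3.** Let $a_1,\dots,a_k\in\mathbb R^n$ be affinely independent sites with circumradius $R$, where $k\ge5$ and $n\ge k+4$. Put $\Phi(x):=\sum_i\|x-a_i\|$, and fix $\rho>R$. The body $\{\Phi\le k\rho\}$ is itself described by a linear matrix inequality [14]. Let $\mathcal H$ be this body or the closure of its complement.

Choose a point $x^0$ at distance $\rho$ from every site. The linear forms $s_i(y):=(x^0-a_i)^Ty/\rho$ are independent, and the tangent space of $\Sigma$ at $x^0$ is $\{\sum_is_i=0\}$. On this space,
$$\Phi(x^0+y)=k\rho+\frac1{2\rho}\sum_i\big(\|y\|^2-s_i^2\big)+\frac1{2\rho^2}\sum_is_i^3+O(\|y\|^4).$$
So $x^0$ lies on an exposed or hollow patch. Up to a nonzero factor and a multiple of $g$, the cubic there is $\sum_is_i^3$.

Take a tangent plane on which
$$s_1=\sigma,\qquad s_2=\tau,\qquad s_3=s_4=s_5=-\tfrac13(\sigma+\tau),$$
and the other $s_i$ vanish. There the cubic equals
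$$\tfrac19(\sigma+\tau)(8\sigma^2-11\sigma\tau+8\tau^2),$$
which has nonreal roots. The subspace on which all $s_i$ vanish has dimension $n-k\ge4$. By Lemma 3 and Proposition 3, $\overline{\mathcal C}(\mathcal G)$ is not SDR. With two sites, by contrast, the region is an ellipsoid and [11] applies.

In the last example the hollow is unbounded, and only two variables enter non-quadratically.

**Example 4.** Let $n\ge7$ and
$$\mathcal H:=\{x\mid x_n\le x_1^4+x_2^4+x_3^2+\dots+x_{n-1}^2\}.$$
Near a boundary point with $x_1=x_2=1$, $\Sigma$ is a hollow patch. Its cubic at that point is $4(y_1^3+y_2^3)$, which has nonreal roots and does not involve the remaining $n-3\ge4$ variables. By Lemma 3 and Proposition 3, $\overline{\mathcal C}(\mathcal G)$ is not SDR. Here $\Sigma$ is foliated by paraboloids of codimension two. So the factorization in Theorem 1 carries more information than the foliation alone.

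## 5 Conclusion

We have studied which non-intersecting semialgebraic constraints are compatible with an SDR lifted hull. For $n\ge4$, saddle patches must be quadratic. For $n\ge20$, hollow and exposed patches must be quadratic in all but three directions on a dense open subset. The second statement rests on a factorization of the cubic term, which follows from one explicit quartic in four variables.

We do not claim that the numbers twenty and three are optimal, and we have not proved a converse. The main remaining question is whether the cubics $x_1^3$, $x_1^2x_2$, $x_1x_2(x_1+x_2)$ and $x_1x_2x_3$ are admissible in every dimension. If $x_1^3$ fails in some dimension, then so does every nonzero product of linear forms in all sufficiently large dimensions, by the argument of Lemma 3. Proposition 5(a) would then show that hollow and exposed patches in high dimension lie on quadrics. Convex hollows of revolution, and small perturbations of a ball by the term $x_1x_2x_3$, pass the test of Theorem 1. We do not know whether their lifted hulls are semidefinite representable.
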